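# Provable Acceleration of Tensor-Train Completion by a Data-Driven Metric under Heavy-Tailed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned Riemannian gradient descent (PRGD) completes a tensor of low tensor-train (TT) rank using a metric built from the slice norms of the current residual. Its known guarantees show no advantage over Riemannian gradient descent (RGD). We ask which ill-conditioning this metric can remove. Let the tensor have order $m\ge3$, and let some slices be sampled up to $K$ times more often than others, with sampling rates that have a bounded moment of some order above one. We prove that PRGD, with a prescribed schedule of step sizes and damping parameters, converges locally and needs only $\exp(O((\log\log K)^2))$ iterations per digit. For power-law rates, RGD needs $K^{\Omega(1)}$ iterations under every schedule. With a plain geometric schedule, PRGD replaces the largest sampling rate by the $L^{2m}$ mean of the rates. Exact line search can lose the entire gain, even when the retraction is exact.

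**Key words.** Low-rank tensor completion, tensor train decomposition, Riemannian preconditioning, non-uniform sampling, step-size schedules

**AMS subject classifications.** 15A69 · 15A83 · 65F08 · 90C26

## 1 Introduction

Tensor completion recovers a multiway array from some of its entries under a low-rank assumption. The TT format [15] is a common model, because its number of parameters is linear in the order. Tensors of size $d\times\cdots\times d$ and TT rank $\mathbf r$ form a manifold $\mathbb M$ [9], and a target $\mathcal T^*\in\mathbb M$ observed on a set $\Omega$ is sought by solving
$$
\min_{\mathcal T\in\mathbb M}\ \tfrac12\|\mathscr P_\Omega(\mathcal T-\mathcal T^*)\|_F^2 .
$$
RGD is a standard method for this problem [16], and it converges linearly under uniform sampling [4].

Bian, Cai, Zhang and Zhang [3] proposed changing the metric at every step. From the residual $\mathcal G_l=\mathscr P_\Omega(\mathcal T_l-\mathcal T^*)$ and its mode-$i$ unfoldings $\mathscr M_i(\mathcal G_l)$, they form
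$$
\mathbf G_{l,i}=\epsilon_l\mathbf I+\operatorname{diag}\big(\mathscr M_i(\mathcal G_l)\mathscr M_i(\mathcal G_l)^\top\big),\qquad \mathscr W_l\mathcal Y=\mathcal Y\times_{i=1}^m\mathbf G_{l,i}^{1/(2m)} .
$$
We call $\epsilon_l>0$ the damping. The PRGD step is
$$
\mathcal T_{l+1}=\operatorname{SVD}^{tt}_{\mathbf r}\big(\mathcal T_l-\alpha_l\widetilde{\mathscr P}_{\mathbb T_l}\mathscr W_l^{-1}\mathcal G_l\big),\tag{1.1}
$$
where $\widetilde{\mathscr P}_{\mathbb T_l}$ is the $\mathscr W_l$-orthogonal projection onto the tangent space at $\mathcal T_l$. We omit their optional trimming step. The metric is a diagonal, memoryless form of Shampoo [8]. It was first used for matrices [2], and related gradient-based weights have since been studied in the Tucker format [18, 19].

These papers report substantial speed-ups and prove linear convergence. To our knowledge, none proves a rate that RGD cannot attain. The proof in [3] sets $\epsilon_l$ equal to the largest squared slice norm of $\mathcal G_l$, so the metric is within a factor $\sqrt2$ of a multiple of the Euclidean one. There is also a reason for doubt: a preconditioner should approximate the Hessian, whereas this one depends on where the error currently lies. *Can the slice norms of the residual remove ill-conditioning at all, and if so, how much?*

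We answer this question for slices sampled at unequal rates, as happens with active users or popular items. Let $K$ be the largest relative sampling rate, and let $K_{2m}\le K$ be the $L^{2m}$ mean of the rates. The table gives the number of iterations needed to halve the error from every nearby starting point. In the last column, slice $k$ of the first mode has rate $(d/k)^{\varsigma}$, where $0<\varsigma<1$ and $\varsigma\neq 1/(2m)$.

| Method | General rates | Power-law rates |
|---|---|---|
| RGD, constant step | at least $cK$ | at least $c\,d^{\varsigma}$ |
| RGD, any schedule | | at least $c\,d^{\varsigma/(2+2\varsigma)}$ |
| PRGD, geometric schedule | $O(K_{2m}\log d)$ | $O(d^{\max(\varsigma-1/(2m),\,0)}\log d)$ |
| PRGD, multilevel schedule | $e^{O((\log\log K)^2)}\log d$ | $e^{O((\log\log d)^2)}$ |

Our contributions are the following.

- *Acceleration by the unchanged metric.* Theorem 4.1 proves the two PRGD rows for incoherent targets of any fixed TT rank, with unequal rates allowed in every mode. It also treats constant $\alpha_l$ and $\epsilon_l$. The separation from RGD is superpolynomial, and on the linearized problem it extends to momentum and conjugate gradients (Proposition 5.1).
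- *Sharpness of the exponent $2m$.* If two modes have $L^{2m}$ mean of order $K_{2m}$, the preconditioned condition number is at least $cK_{2m}$ at every nearby point and for every damping (Proposition 5.2). The geometric schedule matches this number, and the multilevel schedule can be far faster.
- *Failure of line search.* The authors of [3] found a tuned constant step faster than exact line search, and suggested retraction error as the cause. Proposition 5.3 shows that line search can lose a factor of order $K$ to prescribed steps with no retraction error.

Several ideas in the proof have precedents. Geometric steps for normalized directions go back to Goffin [7]. Cohen et al. [5] argue that oscillations pass curvature information to adaptive optimizers. Advantages of sign descent under heavy-tailed frequencies were derived for a diagonal quadratic model in [11] and for a minimal softmax model in [20]. Our problem is coupled and nonconvex, and each slice controls only an $m$-th root of the normalization. Nesting long and short steps is the idea of Kelner et al. [10], whose gain on quadratics requires a spectrum made of a few narrow clusters. Here the spectrum need not have gaps, because the metric makes a wide band behave like one cluster. Product sampling models are standard in matrix completion [14].

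Our results are local, and the constants are not optimized. They do not account for the experiments of [3], which use uniform sampling. One could also correct unequal rates by explicitly reweighting the loss; our subject is what the residual metric achieves by itself.

Section 2 describes the model, and Section 3 the schedules. Section 4 proves the recovery guarantee. Section 5 gives the lower bounds, and Section 6 concludes.

**Notations.** A *slice* $v=(i,k)$ is the set $\{x\in[d]^m:x_i=k\}$. For numbers indexed by the $md$ slices, $\operatorname{av}y=d^{-1}\sum_vy_v$. The symbol $\mathbb E$ is the average over $x\in[d]^m$, and $\mathbb E[\,\cdot\mid v]$ is the average over a slice. We write $\|\mathcal Y\|^2=\mathbb E\mathcal Y^2=d^{-m}\|\mathcal Y\|_F^2$, and $\|\mathcal Y\|_\vee$ is the largest Frobenius norm of a slice of $\mathcal Y$. For small matrices, $|\cdot|$ is the Frobenius norm. The smallest nonzero singular value of the separations $\mathcal T^{*\langle i\rangle}$ is $\underline\sigma$. Constants $C,c>0$ depend only on $m$, $\max_ir_i$ and the parameters $\mu,\gamma,M$ below. Throughout, $m\ge3$ and $d\ge2$.

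## 2 Problem and Preliminaries

### 2.1 The tangent space

**Incoherence.** For $1\le i<m$, choose bases $L_i(x_{\le i})\in\mathbb R^{1\times r_i}$ and $R_i(x_{>i})\in\mathbb R^{r_i\times1}$ of the column and row spaces of $\mathcal T^{*\langle i\rangle}$, with $\mathbb EL_i^\top L_i=\mathbb ER_iR_i^\top=\mathbf I$. Put $L_0=R_m=1$. We assume that $\mathcal T^*$ is *$\mu$-incoherent*: $|L_i|^2,|R_i|^2\le\mu r_i$ everywhere. The left bases are nested, $L_i=L_{i-1}U_i(x_i)$, and $|U_i(k)|^2=\mathbb E[|L_i|^2\mid x_i=k]\le C$.

**Slice coordinates.** An *array* $X$ assigns a matrix $X_v\in\mathbb R^{r_{i-1}\times r_i}$ to each slice $v=(i,k)$. Arrays carry the inner product $\operatorname{av}\langle X,Y\rangle$. Define
$$
(\mathscr JX)(x)=\sum_{i=1}^mL_{i-1}X_{(i,x_i)}R_i,\qquad(\mathscr J^*\mathcal Y)_v=\mathbb E[L_{i-1}^\top\mathcal YR_i^\top\mid v].
$$
The range of $\mathscr J$ is the tangent space $\mathbb T$ at $\mathcal T^*$. Call $X$ *gauged* if $\sum_kU_i(k)^\top X_{(i,k)}=0$ for all $i<m$. The orthogonal projection onto gauged arrays is
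$$
(\Pi X)_{(i,k)}=X_{(i,k)}-\mathbf 1_{i<m}\,U_i(k)\,\frac1d\sum_{k'}U_i(k')^\top X_{(i,k')} .
$$
On gauged arrays, $\mathscr J$ is an isometry onto $\mathbb T$. Hence $\mathscr P_{\mathbb T}=\mathscr J\Pi\mathscr J^*$, and we call $\Pi\mathscr J^*\mathcal Y$ the *coordinates* of $\mathcal Y$. Boundedness of $L_i,R_i,U_i$ and Bessel's inequality give
$$
|(\Pi Y-Y)_v|+|(\Pi\mathscr J^*\mathscr JY-Y)_v|\le C\operatorname{av}|Y|,\tag{2.1}
$$
$$
|(\Pi\mathscr J^*\mathcal Y)_v|\le\mathbb E[\mathcal Y^2\mid v]^{1/2}+C\|\mathcal Y\|.\tag{2.2}
$$

**Curvature.** Let $\mathcal T\in\mathbb M$ have tangent space $\mathbb T'$, and let $\mathcal Z\in\mathbb T'$. If $\|\mathcal T-\mathcal T^*\|_F$ and $\|\mathcal Z\|_F$ are at most $c\underline\sigma$, then
$$
\begin{aligned}
\|\mathscr P_{\mathbb T'}-\mathscr P_{\mathbb T}\|&\le C\|\mathcal T-\mathcal T^*\|_F/\underline\sigma,\\
\|(\mathscr I-\mathscr P_{\mathbb T})(\mathcal T-\mathcal T^*)\|_F&\le C\|\mathcal T-\mathcal T^*\|_F^2/\underline\sigma,\\
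\|\operatorname{SVD}^{tt}_{\mathbf r}(\mathcal T+\mathcal Z)-\mathcal T-\mathcal Z\|_F&\le C\|\mathcal Z\|_F^2/\underline\sigma .
\end{aligned}\tag{2.3}
$$
The first two bounds are standard; see [13] and [4, Lemma 27]. For the third, add to the left-orthogonal cores of $\mathcal T$ the variations that represent $\mathcal Z$. This gives a tensor of TT rank at most $\mathbf r$ within $C\|\mathcal Z\|_F^2/\underline\sigma$ of $\mathcal T+\mathcal Z$, and TT-SVD is optimal up to a factor $\sqrt{m-1}$ [15].

### 2.2 The sampling model

Each slice has a rate $\lambda_v\ge1$. Entry $x$ is observed independently with probability $p\lambda(x)\le1$, where $\lambda(x)=\prod_i\lambda_{(i,x_i)}$. We assume that, for some $\gamma\in(0,1]$,
$$
\operatorname{av}\lambda^{1+\gamma}\le M.\tag{2.4}
$$
This allows every power law with finite mean. Put
$$
K=\max_v\lambda_v,\qquad K^{(i)}_{2m}=\Big(\frac1d\sum_k\lambda_{(i,k)}^{2m}\Big)^{1/(2m)},\qquad K_{2m}=\max_iK^{(i)}_{2m}.
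$$
Then $K_{2m}\le K\le Md$. Write $\|\mathcal Y\|_\lambda^2=\mathbb E\lambda\mathcal Y^2$ and $\|\mathcal Y\|_\Omega^2=p^{-1}\mathbb E\mathbf 1_\Omega\mathcal Y^2$. We call $\Omega$ *regular* if the following two conditions hold with some $\delta_0\le1/2$.

- **(R1)** $(1-\delta_0)\|\mathcal Z\|_\lambda^2\le\|\mathcal Z\|_\Omega^2\le(1+\delta_0)\|\mathcal Z\|_\lambda^2$ for all $\mathcal Z\in\mathbb T$.
- **(R2)** $\#(\Omega\cap v\cap v')\le2p\sum_{x\in v\cap v'}\lambda(x)$ for all slices $v,v'$ in different modes.

The right side of (R2) is at most $Cpd^{m-2}\lambda_v\lambda_{v'}$.

**Lemma 2.1.** *If $pd^m\ge Cd^2\log d$, then with probability at least $1-d^{-m}$ the set $\Omega$ is regular with $\delta_0=\frac12d^{-1/2}$.*

*Proof.* Each count in (R2) has mean at least $pd^{m-2}$, so (R2) follows from Chernoff's bound and a union bound.

The form $\|\cdot\|_\Omega^2$ on $\mathbb T$ is a sum of independent positive semidefinite forms, and its mean is $\|\cdot\|_\lambda^2$. For $\mathcal Z\in\mathbb T$ we have $\mathcal Z(x)^2\le Cd\|\mathcal Z\|^2\le Cd\|\mathcal Z\|_\lambda^2$. Each summand is therefore at most $C/(pd^{m-1})$ times $\|\cdot\|_\lambda^2$. By the matrix Chernoff inequality [17], (R1) fails with probability at most $Cd\exp(-c\delta_0^2pd^{m-1})$. ∎

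For $m\ge4$, this sample size is below the $d^{m/2}\log^{m+2}d$ required in [3]. For $m=3$ it is larger. The rest of the paper is deterministic and assumes incoherence, (2.4) and regularity.

## 3 Methodology

### 3.1 PRGD in slice coordinates

We parametrize the damping and the step size by
$$
\epsilon=pd^{m-1}a^2,\qquad\alpha=\eta\,\epsilon^{1/2}/p .\tag{3.1}
$$
For an error tensor $\mathcal E$, put
$$
s_v^2=p^{-1}\mathbb E[\mathbf 1_\Omega\mathcal E^2\mid v],\qquad w_v=(1+s_v^2/a^2)^{1/(2m)},\qquad w(x)=\prod_iw_{(i,x_i)} .
$$
When $\mathcal E=\mathcal T_l-\mathcal T^*$, the operator $\mathscr W_l$ is multiplication by $\epsilon^{1/2}w$.

We first analyze the step with the manifold replaced by $\mathbb T$. Let $X$ be gauged, $\mathcal E=\mathscr JX$ and $g=p^{-1}\mathscr J^*\mathscr P_\Omega\mathcal E$. Let $D$ be the gauged array determined by
$$
\mathbb E[w\,(\mathscr JD)\,\mathcal Z]=p^{-1}\mathbb E[\mathbf 1_\Omega\,\mathcal E\mathcal Z]\qquad\text{for all }\mathcal Z\in\mathbb T .
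$$
The *tangent step* is $X\mapsto\widehat X=X-\eta D$. It is nonlinear, because $w$ depends on $X$. The coupling between slices will be measured by
$$
\beta=\big(\operatorname{av}\lambda|X|^2\big)^{1/2}.
$$

### 3.2 Schedules for the step size and damping

The schedules are motivated as follows. If the step is too long for a heavily sampled slice, the error on that slice grows. Its weight then grows too, until the step is stable there. This is harmless if such slices are rare enough to contribute little to $\beta$. Under (2.4), a single step size can in this way serve a band of rates from $b$ to $b^{1+c}$, and $O(\log\log K)$ such bands cover all rates.

The algorithm keeps one counter $z_j$ for each band. The constants $c_0,c_1\le1$ and $A_0,C_0,C_1\ge1$ are fixed in Section 4.

> **Algorithm 1 (Scheduled PRGD).**
>
> **Input:** $\mathcal T_0\in\mathbb M$, a bound $\Delta\ge\|\mathcal T_0-\mathcal T^*\|_\vee$, thresholds $b_0<\dots<b_J$, and $A\ge A_0$.
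>
> Set $\bar\eta=c_1A^{-1/m}$, $\xi=c_0\bar\eta/8$, $\xi_0=\xi/b_0$, and $\xi_j=\xi$ for $j\ge1$.
>
> Set $z_0=\dots=z_J=C_0d^{-(m-1)/2}\Delta/b_0$. At all times write $q_j=z_jb_j$.
>
> **For** $l=0,1,\dots$
> 1. Let $j$ be the smallest index that maximizes $q_j$. Call it the *level* of the step.
> 2. Take the step (1.1) with the parameters (3.1), where $\eta=\bar\eta/b_j$ and $a\in[A_0q_j,Aq_j]$.
> 3. Replace each of $z_j,\dots,z_J$ by $(1-\xi_j)z_j$.

We use three instances.

- **Multilevel schedule.** Take $A=A_0$, $b_0=C_1$ and $b_{j+1}=b_j^{1+\gamma/(4m)}$. Let $J$ be the last index with $b_J\le K$, or $0$ if there is none.
- **Geometric schedule.** Take $A=A_0$, $J=0$ and $b_0=C_1K_{2m}$. Then $\alpha_l$ and $\epsilon_l$ decay geometrically.
- **Constant schedule with accuracy $\delta\in(0,1)$.** Take $A=A_0/\delta$, $J=0$ and $b_0=C_1K_{2m}$. Keep $a$ equal to the initial value of $A_0q_0$, and stop once $q_0$ is below $\delta$ times its initial value. Then $\alpha_l$ and $\epsilon_l$ are constant.

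**Remark 3.1.** Each schedule can be computed in advance from $p$, $\Delta$, $K$ or $K_{2m}$, and the model parameters. None uses the identity of the oversampled slices. An iteration costs the same as in [3].

## 4 Recovery Guarantee

**Theorem 4.1.** *Let $\mathcal T^*\in\mathbb M$ be $\mu$-incoherent, let (2.4) hold, and let $\Omega$ be regular. The constants in Algorithm 1 can be chosen so that the following holds whenever $\mathcal T_0\in\mathbb M$ and $\|\mathcal T_0-\mathcal T^*\|_\vee\le\Delta\le d^{-C}\underline\sigma$.*

*(i) With the multilevel schedule, for all $l$,*
$$
\|\mathcal T_l-\mathcal T^*\|_F\le CK\sqrt d\,\Delta\,e^{-cl/N},\qquad N=\exp\big(C(\log\log 16K)^2\big).
$$

*(ii) With the geometric schedule, $\|\mathcal T_l-\mathcal T^*\|_F\le C\sqrt d\,\Delta\,e^{-cl/K_{2m}}$ for all $l$.*

*(iii) If $\Delta\le\delta d^{-C}\underline\sigma$, the constant schedule stops within $CK_{2m}\delta^{-1/m}\log(2/\delta)$ iterations, with Frobenius error at most $C\delta\sqrt d\,\Delta$.*

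The quantity $\sqrt d\,\Delta$ is the bound on $\|\mathcal T_0-\mathcal T^*\|_F$ implied by the hypothesis.

### 4.1 Key Lemmas

The first lemma describes the search direction slice by slice.

**Lemma 4.2.** *If $\beta\le a$, then $\operatorname{av}|g|\le C\beta$, and for every slice $v$:*

*(a) $s_v\le C\sqrt{\lambda_v}(|X_v|+\beta)$, $\ |g_v|\le C\sqrt{\lambda_v}\,s_v$, and $\langle X_v,g_v\rangle\ge\frac12\lambda_v|X_v|^2-C\lambda_v|X_v|\beta$;*

*(b) $|D_v-g_v/w_v|\le C(\beta/a)^2|g_v|/w_v+C\beta$;*

*(c) $\operatorname{av}|D-\Pi g|\le C\beta(\beta/a)^{\gamma/2}$.*

Define the effective step of slice $v$ at radius $\rho$ by
$$
t_v(\rho)=\eta\lambda_v\big(1+\lambda_v\rho^2/a^2\big)^{-1/(2m)} .
$$
The next lemma says that the ball of radius $\rho$ contracts when $t_v(\rho)$ is small, even if $\eta\lambda_v$ is large.

**Lemma 4.3.** *There are constants $C_2\ge1\ge c_0>0$ with the following property. Suppose $|X_v|\le\rho$ and $\beta\le\min(a,\rho)$. Then:*

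*(a) $\eta|D_v|\le C_2t_v(\rho)\rho$;*

*(b) if also $\beta\le c_0\min(a,\rho)$ and $t_v(\rho)\le c_0$, then $|\widehat X_v|\le(1-c_0t_v(\rho))\rho$.*

*Proof.* Write $t=t_v(\rho)$. By Lemma 4.2(a), $s_v\le C\sqrt{\lambda_v}\rho$. Since $s\mapsto s(1+s^2/a^2)^{-1/(2m)}$ is increasing,
$$
\eta|g_v|/w_v\le Ct\rho,\qquad\eta\lambda_v/w_v\ge ct .
$$
The product $t_v(\rho)\rho$ increases with $\rho$ and with $\lambda_v\ge1$, so $t\rho\ge\frac12\eta\min(a,\rho)$. Lemma 4.2(b) now gives
$$
\eta|D_v-g_v/w_v|\le Ct\rho\,\beta/\min(a,\rho),
$$
and (a) follows.

For (b), the case $|X_v|\le\rho/2$ follows from (a) when $c_0$ is small. Otherwise Lemma 4.2(a) gives $\langle X_v,g_v\rangle\ge\lambda_v\rho^2/16$ for small $c_0$. The two displays then yield $\eta\langle X_v,D_v\rangle\ge c't\rho^2$, with $c'$ independent of $c_0$. Hence $|\widehat X_v|^2\le(1-2c't+C_2^2t^2)\rho^2$, which proves (b) for small $c_0$. ∎

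The tangent step approximates the true step.

**Lemma 4.4.** *Let $B\ge1$, $\eta\le1$ and $0<q\le\min(a,(dB)^{-C}\underline\sigma)$. Let $\mathcal T\in\mathbb M$ satisfy $\|\mathcal T-\mathcal T^*\|\le Bq$, and let $\mathcal T^+$ be the next PRGD iterate. Denote the coordinates of $\mathcal T-\mathcal T^*$ and $\mathcal T^+-\mathcal T^*$ by $X$ and $X^+$. Then $\mathcal T^+\in\mathbb M$,*
$$
\max_v|X_v^+-\widehat X_v|\le(dB)^Cq^2/\underline\sigma,\qquad\|\mathcal T^+-\mathcal T^*\|^2\le4\operatorname{av}|X^+|^2 .
$$

Finally, divide the iterations into *rounds*, each ending with its only step of level $0$.

**Lemma 4.5.** *At all times $z_0\ge\dots\ge z_J$, and $q_i\le2q_{i'}$ for $i<i'$. A round contains at most $N_j=\prod_{i=1}^j(2+\xi^{-1}\log b_i)$ steps of level at most $j$.*

Lemmas 4.2, 4.4 and 4.5 are proved in Appendix A.

### 4.2 Proof of Main Theorem

Put $\Lambda_v=\lambda_v^{1-1/(2m)}$. Call $v$ *light* if $\Lambda_v<b_0$, and *heavy* otherwise. The level $j(v)$ of a heavy slice is the largest $j\le J$ with $b_j\le\Lambda_v$. Light slices have level $0$. Define
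$$
\phi_v=\max(1,\Lambda_v/b_{j(v)})^m,\qquad\psi_v=\min(1,\Lambda_v/b_0),
$$
so that
$$
\Lambda_v=b_{j(v)}\,\phi_v^{1/m}\,\psi_v .\tag{4.1}
$$
Also put
$$
\nu_j^2=\operatorname{av}\big(\lambda\phi^2\mathbf 1_{\Lambda\ge b_j}\big),\qquad\theta_j=(b_{j-1}/b_j+\nu_j)^{1/2}\quad(j\ge1).
$$
We first treat any thresholds that satisfy
$$
b_0\ge1/c_*,\qquad b_{j+1}\ge8b_j,\qquad\nu_0\le c_*,\qquad\sum_{j=1}^JN_j\theta_j\le c_*\bar\eta ,\tag{4.2}
$$
where $c_*\le1/2$ is a small constant. In particular, $\theta_j\le1$ and $\operatorname{av}\lambda\phi^2\le M+1$.

Take $c_0,C_2$ from Lemma 4.3 and set $c_1=\min(c_0,1/(8C_2))$. Step 4 produces a constant $C_3$. We then choose $\zeta\le1$, $A_0$ and $c_*$, in that order. The constants $C$ in Steps 1–5 do not depend on these three or on $A$.

Let $\theta$ be the sum of $C_3\theta_j$ over the steps already taken in the current round, where $j$ is the level of the step. By Lemma 4.5 and (4.2), $\theta\le C_3c_*\bar\eta$, which is at most $\xi$ for small $c_*$. We prove by induction that the coordinates $X$ of $\mathcal T_l-\mathcal T^*$ satisfy
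$$
|X_v|\le(1+\theta\psi_v)\,q_{j(v)}\phi_v\quad\text{for all }v,\tag{4.3}
$$
$$
F:=\operatorname{av}\big(|X|^2\mathbf 1_{\rm light}\big)\le(\zeta^2+4M\theta/b_0)\,q_0^2 .\tag{4.4}
$$
By (2.2), both hold at $l=0$ if $C_0$ is large enough in terms of $\zeta$.

Assume they hold before a step of level $j$. Since $a\le Aq_j$,
$$
t_v(\rho)\le\eta\Lambda_v(a/\rho)^{1/m}\le c_1\frac{\Lambda_v}{b_j}\Big(\frac{q_j}\rho\Big)^{1/m}.\tag{4.5}
$$

**Step 1: the coupling is small.** Since $q_j$ is maximal, $|X_v|\le2q_j\phi_v$ for every $v$. For small $c_*$, (4.4) gives $F\le2\zeta^2q_j^2$. Splitting the light slices at a rate $L$, we get
$$
\beta^2\le(2L\zeta^2+4ML^{-\gamma}+4\nu_0^2)\,q_j^2 .
$$
Choose $L$ large, and then $\zeta$ and $c_*$ small, so that $\beta\le c_0q_j$. Recall that $q_j\le a$.

**Step 2: slices of level $j$ contract.** Let $\rho=(1+\theta\psi_v)q_j\phi_v$. By (4.1) and (4.5), $t_v(\rho)\le c_1\le c_0$. Since $1+\lambda_v\rho^2/a^2\le5\lambda_v\phi_v^2$, we also have $t_v(\rho)\ge\frac12\bar\eta\psi_v$. Lemma 4.3(b) gives
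$$
|\widehat X_v|\le(1-4\xi\psi_v)(1+\xi\psi_v)q_j\phi_v\le(1-3\xi_j)q_j\phi_v .\tag{4.6}
$$
Here we used $\psi_v=1$ for $j\ge1$ and $\psi_v\ge1/b_0$ for $j=0$. The new value of $q_j$ is $(1-\xi_j)q_j$.

**Step 3: slices of level $i>j$ stay within their new bound.** Apply Lemma 4.3(a) with $\rho=2q_j\phi_v$. By (4.1) and (4.5), $\eta|D_v|\le2C_2c_1z_jb_i\phi_v$. Hence
$$
|\widehat X_v|\le(2b_j/b_i+\tfrac14)z_jb_i\phi_v\le\tfrac12z_jb_i\phi_v .\tag{4.7}
$$
The new value of $q_i$ is $(1-\xi_j)z_jb_i\ge\frac78z_jb_i$.

**Step 4: slices of level $i<j$ move little.** Put $\bar q=q_{j-1}+\nu_jq_j$. By Lemma 4.5, every slice $u$ of level below $j$ has $|X_u|\le4q_{j-1}\phi_u$. The remaining slices contribute at most $4\nu_j^2q_j^2$ to $\beta^2$. Thus $\beta\le C\bar q$, and Lemma 4.3(a) applies with $\rho=C\bar q\phi_v$.

Since the counters are ordered, $q_j\le z_ib_j$ and $\bar q\le z_ib_j\theta_j^2$. By (4.5) and (4.1),
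$$
\eta|D_v|\le Cz_i\Lambda_v(\theta_j^2\phi_v)^{1-1/m}\le\tfrac12C_3\theta_j\,\psi_vq_i\phi_v .\tag{4.8}
$$
This defines $C_3$. The bound is half of the increase in the right side of (4.3) during the step.

**Step 5: a step of level $0$ reduces $F$.** Here $\eta=\bar\eta/b_0$. Since $X$ is gauged, (R1) gives
$$
\operatorname{av}\langle X,\Pi g\rangle=\|\mathscr JX\|_\Omega^2\ge\tfrac12\operatorname{av}|X|^2\ge\tfrac12F .
$$
By (2.1) and Lemma 4.2, $|(\Pi g)_v|\le C\lambda_v\phi_vq_0$. So the heavy slices contribute at most $C\nu_0^2q_0^2$ to the left side. Lemma 4.2(c) then yields
$$
\operatorname{av}\big(\langle X,D\rangle\mathbf 1_{\rm light}\big)\ge\tfrac12F-Cq_0^2\big(\nu_0^2+A_0^{-\gamma/2}\big).
$$
On light slices, $t_v(2q_0)\le\min(\eta\lambda_v,\psi_v)$ and $\psi_v\le(\lambda_v/b_0)^\gamma$. By Lemma 4.3(a),
$$
\eta^2\operatorname{av}\big(|D|^2\mathbf 1_{\rm light}\big)\le C\eta q_0^2\operatorname{av}(\lambda\psi)\le C\eta q_0^2b_0^{-\gamma}.
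$$
Now expand $|X_v-\eta D_v|^2$, and use (4.4) with $\theta/b_0\le C_3c_*\eta$. For large $A_0$ and small $c_*$,
$$
\begin{aligned}
\operatorname{av}\big(|\widehat X|^2\mathbf 1_{\rm light}\big)&\le(1-\eta)\zeta^2q_0^2+C\eta q_0^2\big(c_*+\nu_0^2+A_0^{-\gamma/2}+b_0^{-\gamma}\big)\\
&\le(1-\eta/2)\zeta^2q_0^2 .
\end{aligned}\tag{4.9}
$$
The value required at the start of the next round is $(1-\xi_0)^2\zeta^2q_0^2\ge(1-\eta/4)\zeta^2q_0^2$.

**Step 6: from the tangent step to the true step.** We have
$$
\|\mathcal T_l-\mathcal T^*\|\le C(b_J/b_0)\,q_0 .\tag{4.10}
$$
For $l=0$ this follows from the hypothesis. For $l\ge1$ it follows from (4.3) and Lemma 4.4 at the previous step. So Lemma 4.4 applies with $q=q_0$ and $B=Cb_J$.

Each of (4.6)–(4.9) leaves room for a further error of $c\bar\eta b_J^{-2}q_0$ on every slice. For (4.8), this uses $\theta_j\ge b_J^{-1/2}$, $\psi_v\ge1/b_0$ and $q_i\ge q_0/2$. Since $q_0$ never increases, the error in Lemma 4.4 is smaller than this whenever
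$$
\Delta\le\bar\eta\,(db_J)^{-C}\underline\sigma .\tag{4.11}
$$

If $j=0$, then (4.6), (4.7) and (4.9) give both invariants with $\theta=0$.

If $j\ge1$, then (4.6)–(4.8) give (4.3) with $\theta+C_3\theta_j$ in place of $\theta$. Each light slice moves by at most $C_3\theta_j\psi_vq_0$ and has norm at most $2q_0$ before and after the step. As $\operatorname{av}\psi\le M/b_0$, the quantity $F$ grows by at most $4MC_3\theta_jq_0^2/b_0$. This gives (4.4) and completes the induction.

Each round multiplies $q_0$ by $1-\xi/b_0$ and has at most $N_J$ steps. So (4.10) becomes
$$
\|\mathcal T_l-\mathcal T^*\|_F\le C\,\frac{b_J}{b_0}\,\sqrt d\,\Delta\,(1-\xi/b_0)^{\lfloor l/N_J\rfloor}.\tag{4.12}
$$

**Step 7: the three schedules.** Suppose first that $J=0$ and $b_0=C_1K_{2m}$. On heavy slices $\lambda_v\phi_v^2=(\lambda_v/b_0)^{2m}$, so $\nu_0^2\le mC_1^{-2m}$. Thus (4.2) holds for large $C_1$. We have $N_0=1$, with $\xi=c$ for the geometric schedule and $\xi=c\delta^{1/m}$ for the constant one. Parts (ii) and (iii) follow from (4.12).

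For the multilevel schedule, a heavy slice of level $j$ has $\phi_v^2\le b_j^{\gamma/2}\le\lambda_v^{\gamma/2}$. Therefore $\nu_j^2\le Mb_j^{-\gamma/2}$ and $\theta_j\le Cb_j^{-c}$. For $b_0\ge16$ we have $j\le C\log\log b_j$, and hence
$$
N_j\le(2+\xi^{-1}\log b_j)^j\le\exp\big(C(\log\log b_j)^2\big).
$$
These constants do not depend on $b_0$. For large $b_0$ we get $b_{j+1}\ge8b_j$ and $\sum_jN_j\theta_j\le Cb_0^{-c/2}$. So (4.2) holds when $b_0=C_1$ is large. Finally, $b_J\le K$ unless $J=0$, and (i) follows from (4.12).

In all three cases $b_J\le Cd$, so the hypothesis on $\Delta$ implies (4.11). ∎

## 5 Comparisons and Lower Bounds

The proofs for this section are in Appendix B.

### 5.1 RGD with arbitrary step sizes

Let $\mathscr H=p^{-1}\mathscr P_{\mathbb T}\mathscr P_\Omega\mathscr P_{\mathbb T}$, acting on $\mathbb T$. By (2.3), the derivative at $\mathcal T^*$ of $l$ RGD steps is $\prod_{k<l}(\mathscr I-\alpha_kp\mathscr H)$. This is a polynomial in $\mathscr H$ with value one at zero.

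**Proposition 5.1.** *(a) The condition number of $\mathscr H$ is at least $cK$.*

*(b) Suppose $\delta_0\le\frac12d^{-1/2}$ and all rates outside mode $1$ equal one. Let $B\le\sqrt d$ be a positive integer such that each interval $[n,n+1]$, $n=1,\dots,B$, contains a rate of mode $1$. Then $\|Q(\mathscr H)\|\ge1/2$ for every polynomial $Q$ with $Q(0)=1$ and $\deg Q\le\sqrt{B/12}$.*

For $\lambda_{(1,k)}=(d/k)^\varsigma$, one may take $B=\lfloor d^{\varsigma/(1+\varsigma)}\rfloor-1$. Indeed, for $n\le B$, the real numbers $k$ with $(d/k)^\varsigma\in[n,n+1]$ form an interval of length at least one. This gives the RGD rows of the table.

Now take an initial error with equal components in an orthonormal eigenbasis of $\mathscr H$. No polynomial as in (b) reduces it by more than a factor $C\sqrt d$. The bound therefore also applies to adaptive steps, momentum and conjugate gradients on the linearized problem. Multilevel PRGD gains any fixed power of $d$ in $e^{O((\log\log d)^2)}$ iterations.

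### 5.2 Conditioning of the metric

For $\mathcal T\in\mathbb M$ and $\epsilon>0$, let $\mathscr W$ be the metric built from the residual at $\mathcal T$. Following [2], define $\operatorname{cond}(\mathcal T,\epsilon)$ as the ratio of the largest to the smallest value of $\|\mathscr P_\Omega\mathcal Z\|_F^2/\langle\mathscr W\mathcal Z,\mathcal Z\rangle$ over nonzero tangent vectors at $\mathcal T$.

**Proposition 5.2.** *Let $K'$ be the second largest of $K_{2m}^{(1)},\dots,K_{2m}^{(m)}$. Then $\operatorname{cond}(\mathcal T,\epsilon)\ge cK'$ for all $\mathcal T$ in a neighborhood of $\mathcal T^*$ in $\mathbb M$ and all $\epsilon>0$.*

Suppose two modes follow the power law with $\varsigma>1/(2m)$. Then every metric available near the solution leaves a condition number $d^{\Omega(1)}$, yet Theorem 4.1(i) gives convergence in $d^{o(1)}$ iterations.

### 5.3 Exact line search

Let $\mathcal T^*$ be the all-ones tensor. Fix integers $1\le n<d$, $K\ge1$ and $h\ge2$ with $hK\le d$, and set $p=h/d$. Give rate $K$ to the slices $(1,2),\dots,(1,n+1)$ and rate one to all others. Lay arcs $I_1,\dots,I_d$ end to end around $\mathbb Z_d$, with $\#I_k=h\lambda_{(1,k)}$, and put
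$$
\Omega=\{x:\ x_2+\dots+x_m \bmod d\in I_{x_1}\}.
$$
Let $\mathcal T(y_1,y_2)$ differ from $\mathcal T^*$ by $y_1$ on slice $(1,1)$ and by $y_2/\sqrt{nK}$ on the next $n$ slices of mode $1$. Define
$$
\chi(t,\tau)=K\Big(\frac{\tau+1}{\tau+1/(nt^2)}\Big)^{1/(2m)} .
$$

**Proposition 5.3.** *This set $\Omega$ is regular. For $\tau\ge0$, the equation $t^2=\chi(t,\tau)$ has a unique positive solution $t(\tau)$, and $t(\tau)\ge\sqrt K$.*

*Run PRGD with exact line search in the tangent space, and write $\tau_l=\epsilon_l/\|\mathcal G_l\|_\vee^2$. Start at $\mathcal T(y_1,y_2)$ with small $y_1\ne0$ and $|y_1/y_2|=t(\tau_0)>\sqrt2$. As long as $\tau_l$ is nonincreasing, the iterates stay in this family, the retraction is exact, and each step multiplies $y_1$ by at least $1-2/t(\tau_0)^2$. In particular,*
$$
\|\mathcal T_l-\mathcal T^*\|_F\ge2^{-1/2}\big(1-2/t(\tau_0)^2\big)^l\,\|\mathcal T_0-\mathcal T^*\|_F .
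$$

This is a nonlinear version of the classical zigzag of steepest descent [1]. It has two consequences.

**Line search can lose the whole gain.** Take $n=1$ and $C\le K\le d^{1/(2m)}$. Then $K_{2m}\le2$, so the geometric schedule converges at a rate independent of $K$. Keep its damping sequence, but use line search for $\alpha_l$. At each step $a$ shrinks by the factor $1-\xi_0$, while $y_1$ keeps at least the fraction $1-2/K\ge1-\xi_0$. By induction, $\tau_l=a^2/y_1^2$ is nonincreasing. The error therefore decays no faster than $(1-2/K)^l$.

**With small damping, it can be slower than RGD.** Take $K=1$, $n=d-1$ and $h=d$, so that every entry is observed, and keep $\tau_l=\tau$ fixed. As $\tau\to0$, $t(\tau)^2\to(d-1)^{1/(2m-1)}$. For large $d$, PRGD then needs at least $c\,d^{1/(2m-1)}$ iterations per digit. RGD with line search finishes in one step from the same point.

## 6 Conclusion

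The slice norms of the residual can remove almost all of the ill-conditioning caused by oversampled slices. A geometric schedule replaces the largest sampling rate by its $L^{2m}$ mean, and a multilevel schedule makes the dependence subpolynomial. Both schedules allow the error on rare, heavily sampled slices to grow, and exact line search can forfeit the benefit. It remains open whether a schedule can achieve polylogarithmic dependence on $K$, and whether the speed-ups observed under uniform sampling have a similar cause.

## Appendix A. Proofs of Lemmas 4.2, 4.4 and 4.5

### A.1 Proof of Lemma 4.2

**(a)** Fix $v=(i,k)$, and write $\langle\mathcal Y,\mathcal Z\rangle_v=p^{-1}\mathbb E[\mathbf 1_\Omega\mathcal Y\mathcal Z\mid v]$. For a matrix $V$, the tensor $\mathcal Z_V=\mathbf 1_vL_{i-1}VR_i$ lies in $\mathbb T$. By (R1), incoherence and (2.4),
$$
\tfrac12\lambda_v|V|^2\le\|\mathcal Z_V\|_v^2\le C\lambda_v|V|^2 .\tag{A.1}
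$$
On $v$, write $\mathcal E=\mathcal Z_{X_v}+\mathcal E'$. Then $\mathcal E'(x)^2\le C\sum_{j\ne i}|X_{(j,x_j)}|^2$, so (R2) gives
$$
\|\mathcal E'\|_v^2\le\frac{C}{pd^{m-1}}\sum_{v'}|X_{v'}|^2\,pd^{m-2}\lambda_v\lambda_{v'}=C\lambda_v\beta^2 .
$$
Since $s_v=\|\mathcal E\|_v$ and $\langle V,g_v\rangle=\langle\mathcal Z_V,\mathcal E\rangle_v$, part (a) follows from the triangle and Cauchy–Schwarz inequalities. Averaging over slices gives $\operatorname{av}s^2\le C\beta^2$ and $\operatorname{av}|g|\le C\beta$. Also,
$$
\omega:=\operatorname{av}(w-1)\le\operatorname{av}s^2/a^2\le C(\beta/a)^2 .
$$

**(b)** Let $w_{\le i}$ and $w_{>i}$ be the partial products of $w$. Put
$$
\mathbf S_i=\mathbb E[w_{\le i}L_i^\top L_i],\qquad\mathbf S_i'=\mathbb E[w_{>i}R_iR_i^\top].
$$
By incoherence, both lie between $\mathbf I$ and $(1+C\omega)\mathbf I$.

The Euclidean tangent projector equals $\sum_{i\le m}\mathscr P_i-\sum_{i<m}\mathscr Q_i$ [12]. Here $\mathscr P_i$ projects onto the tensors $L_{i-1}V(x_i)R_i$, and $\mathscr Q_i$ projects onto the tensors $L_iVR_i$. Multiplication by the product weight $\sqrt w$ maps these spaces to the corresponding spaces of $\sqrt w\,\mathcal T^*$. So the same formula holds for $w$-orthogonal projections; this conjugation is also used in [3].

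Solving the normal equations of each projection gives $\mathscr JD=\mathscr JY$, where
$$
Y_v=w_v^{-1}\mathbf S_{i-1}^{-1}g_v\mathbf S_i'^{-1}-\mathbf 1_{i<m}U_i(k)\,\mathbf S_i^{-1}\Big(\frac1d\sum_{k'}U_i(k')^\top g_{(i,k')}\Big)\mathbf S_i'^{-1}.
$$
Thus $|Y_v-g_v/w_v|\le C\omega|g_v|/w_v+C\beta$ and $\operatorname{av}|Y|\le C\beta$. Since $D=\Pi\mathscr J^*\mathscr JY$, part (b) follows from (2.1).

**(c)** Comparing the formula for $Y$ with that for $\Pi g$ gives
$$
\operatorname{av}|Y-\Pi g|\le C\omega\beta+C\operatorname{av}\big((1-1/w)|g|\big).
$$
By (2.1), the same bound holds for $D-\Pi g=\Pi\mathscr J^*\mathscr J(Y-\Pi g)$. By (a) and Cauchy–Schwarz, the last term is at most $C\beta(\operatorname{av}\lambda(1-1/w)^2)^{1/2}$. Since $0\le1-1/w\le\min(1,w-1)$, Hölder's inequality and (2.4) give $\operatorname{av}\lambda(1-1/w)^2\le C\omega^{\gamma/(1+\gamma)}$. As $\gamma/(1+\gamma)\ge\gamma/2$, part (c) follows. ∎

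### A.2 Proof of Lemma 4.4

In this proof, $O(\cdot)$ hides a factor $(dB)^C$. Regularity forces $\Omega\neq\emptyset$, so (R2) gives $p^{-1}=O(1)$.

By (2.3), $\mathcal T-\mathcal T^*=\mathscr JX+O(q^2/\underline\sigma)$. Let $w'$ be the weight computed from $\mathcal T-\mathcal T^*$, and $w$ the weight computed from $\mathscr JX$. The map $s\mapsto(1+s^2/a^2)^{1/(2m)}$ is $a^{-1}$-Lipschitz, and $a\ge q$. Hence $1\le w,w'\le O(1)$ and $w'-w=O(q/\underline\sigma)$.

Let $\mathscr P'$ be the Euclidean tangent projector at $\mathcal T$. Before retraction, PRGD subtracts
$$
\eta\,(\mathscr P'w'\mathscr P'+\mathscr I-\mathscr P')^{-1}\,\mathscr P'\,p^{-1}\mathscr P_\Omega(\mathcal T-\mathcal T^*).
$$
The tensor $\eta\mathscr JD$ is the same expression with $\mathscr P_{\mathbb T}$, $w$ and $\mathscr JX$ in place of $\mathscr P'$, $w'$ and $\mathcal T-\mathcal T^*$. The two operators being inverted are at least $\mathscr I$, and by (2.3) they differ by $O(q/\underline\sigma)$. So both steps are $O(q)$, and they differ by $O(q^2/\underline\sigma)$.

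By (2.3), the retraction adds a further $O(q^2/\underline\sigma)$. With (2.2), this proves the first bound. Moreover, $\mathcal T^+-\mathcal T^*=O(q)$, so $\mathcal T^+$ has TT rank exactly $\mathbf r$. The second line of (2.3), applied to $\mathcal T^+$, gives the second bound. ∎

### A.3 Proof of Lemma 4.5

The update preserves the order of the counters. For the second claim, take $i<i'$ and a step of level $j$.

- If $i'<j$, neither $q_i$ nor $q_{i'}$ changes.
- If $j\le i$, then $q_i\le q_{i'}$ afterwards.
- If $i<j\le i'$, the new $q_{i'}$ is at least half the old $q_j$, which was at least $q_i$.

Now fix $j\ge1$ and consider a stretch with no step of level below $j$. In this stretch $z_0$ is constant and $z_j\le z_0$. Each step of level $j$ multiplies $z_j$ by $1-\xi$ and requires $z_jb_j\ge z_0b_0$. So the stretch contains at most $1+\xi^{-1}\log b_j$ such steps. A round has one such stretch before each of its steps of level below $j$. Induction from $N_0=1$ finishes the proof. ∎

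## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Proposition 5.1

By (A.1), the Rayleigh quotient of $\mathscr H$ at $\mathcal Z_V$ lies in $[\lambda_v/2,C\lambda_v]$. Some slice has rate $K$, and some slice has rate at most $M$. This proves (a).

For (b), each $\lambda_{(1,k)}$ is an eigenvalue of $\mathscr P_{\mathbb T}\lambda\mathscr P_{\mathbb T}$, with eigenvector $\mathcal Z_V$ supported on that slice. By (R1) and the min–max principle, each such rate below or at $B+1$ is within $\delta_0(B+1)\le1$ of an eigenvalue of $\mathscr H$. Hence every point of $I=[0,B+2]$ is within $3$ of an eigenvalue that lies in $I$.

We finish with the argument of Ehlich and Zeller [6]. Let $S=\max_I|Q|\ge1$. Markov's inequality gives $|Q'|\le2(\deg Q)^2S/B\le S/6$ on $I$. At an eigenvalue in $I$ within $3$ of a maximizer, $|Q|\ge S/2\ge1/2$. ∎

### B.2 Proof of Proposition 5.2

Choose modes $i\ne j$ with $K_{2m}^{(i)},K_{2m}^{(j)}\ge K'$. For $L\ge M$, let $V_i=\{x:\lambda_{(i,x_i)}>L\}$, and define $V_j$ likewise.

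First let $\mathcal E=\mathscr JX$ with $X$ gauged. By (2.2) and (R1), $\beta^2\le C\|\mathcal E\|_\lambda^2\le C\|\mathcal E\|_\Omega^2$. For any slice $v$, one of $i,j$ is not its mode, so (R2) and (2.4) give
$$
\#(\Omega\cap v\cap V_i\cap V_j)\le Cpd^{m-1}\lambda_vL^{-\gamma}.
$$
Therefore $\|\mathcal E\mathbf 1_{V_i\cap V_j}\|_\Omega^2\le CL^{-\gamma}\beta^2\le\frac14\|\mathcal E\|_\Omega^2$ for a large constant $L$. By (2.3), the same bound holds with $\frac12$ in place of $\frac14$ for $\mathcal E=\mathcal T-\mathcal T^*$, when $\mathcal T$ is close to $\mathcal T^*$.

For this $\mathcal E$, the complement of one of the two sets, say $V_i$, carries at least a quarter of $\|\mathcal E\|_\Omega^2$. Since $\|\mathcal E\|_\Omega^2$ is the mean of $s^2$ over mode $i$, some slice $u$ of that mode has $\lambda_u\le L$ and $s_u^2\ge\frac14\|\mathcal E\|_\Omega^2$. The mean of $w^{2m}$ over mode $i$ is then at most $4w_u^{2m}$. Comparing it with the mean of $\lambda^{2m}$, we find a slice $v$ of mode $i$ with
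$$
\lambda_v/w_v\ge K'/(2w_u).
$$

Take the product of a nonzero vector in the column space of $\mathcal T^{\langle i-1\rangle}$ and one in the row space of $\mathcal T^{\langle i\rangle}$, omitting the first factor if $i=1$ and the second if $i=m$. Placing it on slice $u$ or on slice $v$ gives two tangent vectors at $\mathcal T$. Their squared $\mathscr W$-norms have ratio $w_v/w_u$, and their squared $\lambda$-norms have ratio $\lambda_v/\lambda_u$. By (2.3), (R1) holds on nearby tangent spaces with constant $2/3$. Hence
$$
\operatorname{cond}(\mathcal T,\epsilon)\ge\frac15\cdot\frac{\lambda_vw_u}{\lambda_uw_v}\ge\frac{K'}{10L}.\qquad∎
$$

### B.3 Proof of Proposition 5.3

**Regularity.** Every count $\#(\Omega\cap v\cap v')$ equals $p\sum_{v\cap v'}\lambda$, except possibly for modes $2$ and $3$ when $m=3$. In that case the count is within one of this value, which is at least $h\ge2$. This gives (R2).

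Tangent vectors have the form $\mathcal Z=\sum_if_i(x_i)$, with $f_2,\dots,f_m$ of mean zero. So $\|\mathcal Z\|_\Omega=\|\mathcal Z\|_\lambda$ for $m\ge4$. For $m=3$, the squares differ by at most $\mathbb E\lambda\cdot\mathbb E|f_2|\,\mathbb E|f_3|\le\frac12\|\mathcal Z\|_\lambda^2$. This gives (R1).

**Reduction to two variables.** Let $\mathcal T=1+e(x_1)$. The weights are constant within each mode $i\ge2$. Every tangent vector $\mathcal Z$ at $\mathcal T$ is a sum of functions of pairs $(x_1,x_i)$, so $p^{-1}\mathbb E[\mathbf 1_\Omega e\mathcal Z]=\mathbb E[\lambda e\mathcal Z]$. The PRGD direction is therefore a positive multiple of
$$
\lambda_{(1,x_1)}\,e(x_1)/w_{(1,x_1)} .
$$
The updated tensor has rank one, so TT-SVD leaves it unchanged.

At $\mathcal T(y_1,y_2)$, the loss is proportional to $y_1^2+y_2^2$. Let $t=|y_1/y_2|\ge1$. The values of $s^2$ are $y_1^2$ on slice $(1,1)$, $y_1^2/(nt^2)$ on the next $n$ slices, and $(y_1^2+y_2^2)/d$ in the other modes. Hence $\tau=a^2/y_1^2$, and the direction is proportional to $(y_1,\chi y_2)$ with $\chi=\chi(t,\tau)$.

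Line search makes the new point orthogonal to this direction. For $\chi>1$, this gives
$$
t^+=\chi/t,\qquad1-\frac{y_1^+}{y_1}=\frac{t^2+\chi}{t^2+\chi^2}\le\frac1{(t^+)^2}+\frac1{t\,t^+}.\tag{B.1}
$$

**The ratio stays large.** In the variable $u=\log t$, the map is $\Phi_\tau(u)=\log\chi(e^u,\tau)-u$. Its derivative lies in $[-1,-1+1/m]$. So it is $1$-Lipschitz and has a unique fixed point $\log t(\tau)$. For $t\ge1$, the function $\chi$ is at least $K$ and nonincreasing in $\tau$. Hence $t(\tau)\ge\sqrt K$, and $t(\tau)$ is nonincreasing.

Put $u_l^*=\log t(\tau_l)$, which is a nondecreasing sequence. We claim that $|u_l-u_l^*|\le u_l^*-u_0^*$. This holds at $l=0$. If it holds at $l$, the Lipschitz bound gives $|u_{l+1}-u_l^*|\le u_l^*-u_0^*$. This implies both $u_{l+1}\ge u_0^*$ and the claim at $l+1$.

Thus $t_l\ge t(\tau_0)$ throughout, and (B.1) gives the stated factor. Finally, $\|\mathcal T-\mathcal T^*\|_F^2=d^{m-1}(y_1^2+y_2^2/K)$ lies between $d^{m-1}y_1^2$ and $2d^{m-1}y_1^2$. ∎
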